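# Monosynaptic Inference Without a Separation of Timescales: Minimax Rates for Randomly Wired Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal conclusions about a synapse are usually drawn from two spike trains by assuming that everything except the synapse is slow. This paper shows that a population recording can take the place of that assumption. We consider $n$ reference and $n$ target neurons in a nonlinear recurrent network, with any number of hidden neurons and with hidden input of any dimension and timescale. Three assumptions are made. The recorded neurons have bounded conditional intensities, and the references are refractory. One reference spike has a bounded short-term impact on the network. Synapses from references to targets are confined to a random set of contacts of density $p\le p_0<1/2$.

Under the first two assumptions, all non-monosynaptic synchrony forms a matrix of bounded factorization norm, up to sampling error. Under all three, we determine the minimax number of pairs per neuron whose causal effect is missed by more than $w$ times the chance synchrony. For small $w$ and sufficiently long recordings, this number is of order
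$$\min\Big\{np,\ \frac{\ell}{w^2},\ \frac1{\rho w^2}\Big\},\qquad \ell=\max\Big\{1,\frac{\log(nw^2)}{\log(1/p)}\Big\},$$
where $\rho$ is the bound on the root mean square intensity times the length of the synaptic window. For fixed $p$, fixed small $w$ and sparse firing ($\rho\le1/n$), the unavoidable number of errors per neuron is therefore of order $\log n$. Every method that treats pairs separately makes order $n$ errors per neuron in the worst case. A semidefinite program whose only tuning parameter is $p$ attains the optimal order of mean absolute error in large, long recordings with $np\ge4$.

## 1 Introduction

A narrow, short-latency peak in the cross-correlogram (CCG) of two neurons is widely read as evidence of a synapse, and stimulation experiments support this reading in some circuits [2]. Its statistical basis is a separation of timescales. If the background is structureless below some timescale $\Delta$, then finer structure can be credited to the synapse [3, 4]. Saccomano, McKenzie, Rotstein and Amarasingham [1] turned this argument into a causal theory. They defined the monosynaptic effect as a difference of counterfactual spike counts, and derived an unbiased estimator and exact excitatory confidence intervals.

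They also identified two obstacles. They doubt that $\Delta$ can be chosen from observational data. Their simulations further show that even strong stimulation may fail to randomize the presynaptic train, so the assumption is hard to check by experiment. This leaves a standing objection unanswered: most neurons are hidden, and fast common input or a polysynaptic path can resemble a synapse [5, 6]. What can spike trains establish about synapses when the background is as fast as the synapse itself?

We answer this question, up to constants, for intrinsically noisy neurons whose spikes have bounded impact and whose wiring has a random component. Hidden activity can imitate an individual synapse, but it cannot imitate many randomly placed synapses at once. Theorem 1 gives the reason. The synchrony that a pair owes to common input, feedback and polysynaptic paths is, up to sampling error, an inner product of one vector belonging to the reference and one belonging to the target. The vectors may have any dimension, but their lengths are bounded. Such a matrix cannot follow the fine pattern of a random graph.

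Theorem 2, the main result, determines the order of the number of effects that remain undecidable in a long recording. Theorem 3 gives a convex estimator. Proposition 1 shows that the conclusion fails for pairwise methods, for contact density $1/2$, and for wiring in complete blocks.

Earlier guarantees in the presence of hidden activity restrict its speed, the dynamics, or its spatial structure. Mossel and Sridhar [7] detect interactions in nonstationary linear Hawkes networks of bounded degree, using smooth baselines and synaptic kernels that begin with a jump. De Santis et al. [8] use instantaneous jumps in a specific model of interacting neurons. Wang and Shojaie [9] treat stationary linear Hawkes networks by spectral deconfounding. Brinkman et al. [10] describe the influence of hidden neurons in a mean-field approximation, and Wakhloo and Mizera [11] compute spike covariances in a large-network limit. The closest precursor of Theorem 1 is the finding of Chen et al. [12] that, for two linearly coupled processes, estimation bias is governed by the inner product of their backgrounds. Theorem 1 requires no linearity, smoothness, stationarity or limit in network size.

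Splitting a matrix into a sparse part and a low-rank part is a well-established idea [13, 14], including for neural data [15]. Here the confounding may have full rank, and general-purpose bounds that charge an error to every entry of the sparse part [16, 17] would not resolve the synapses. We borrow the use of the factorization norm, and of Grothendieck's inequality to control it, from Srebro and Shraibman [18]. We also use Maurey's sampling argument [19].

The results complement those of [1], whose assumptions are different. They concern most pairs in a recording and do not certify any one named pair. The constants are large and unoptimized. The gain over reporting no synapses at all requires sparse firing, in a sense that Theorem 2 makes precise.

## 2 Preliminary considerations and causal architecture

As in [1], counterfactuals are defined by freezing the noise of a structural model. A *network* has a finite set $\mathcal V$ of neurons and an external input $U$. The input is an arbitrary random element, and may contain entire paths of stimuli, oscillations, brain states or optogenetic drive.

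A *configuration* $x$ is a finite set of spikes $(k,t)$, with $k\in\mathcal V$ and $t>0$. We write $x+(i,s)$ and $x-(i,s)$ for the insertion and deletion of a spike. Each neuron has a bounded measurable intensity $\lambda_k(t;x)\ge0$, which may depend in any way on $U$ and on the spikes of $x$ strictly before $t$.

Let $\Pi_k$, $k\in\mathcal V$, be unit-rate Poisson processes on $(0,\infty)^2$, independent of each other and of $U$. The realized configuration $X$ is built in time order: neuron $k$ fires at $t$ if $\Pi_k$ has a point $(t,z)$ with $z\le\lambda_k(t;X)$. This is the usual Poisson embedding [20]. We abbreviate $\lambda_k(t)=\lambda_k(t;X)$, and let $\mathcal F_t$ be generated by $U$ and the Poisson points up to time $t$.

Confounding will be measured in the factorization norm, also called the max-norm:
$$\gamma_2(A)=\min\Big\{\max_i\|u_i\|\,\max_j\|v_j\|:\ A_{ij}=\langle u_i,v_j\rangle\Big\}.$$
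The vectors lie in a Euclidean space of any dimension. This norm is computable by semidefinite programming. We use Grothendieck's inequality in the following form (see [18]):

**(G)** If $\gamma_2(A)\le1$, then $A/2$ is a convex combination of matrices $\alpha\beta^\top$ with $\alpha,\beta\in\{-1,1\}^n$.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $R_i,\ T_j$ | Reference and target spike trains |
| $\delta,\ D$ | Synaptic window and duration of the experiment |
| $N_{ij},\ B_{ij},\ \theta_{ij}$ | Observed synchrony, background synchrony and monosynaptic effect |
| $\Lambda$ | Bound on the root mean square intensity |
| $\rho=\Lambda\delta$ | Sparseness of firing |
| $\mu=\Lambda^2\delta D$ | Chance synchrony of two independent trains of rate $\Lambda$ |
| $\kappa$ | Bound on the impact of one spike |
| $\Omega,\ p,\ K=np$ | Set of contacts, its density and its mean degree |

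## 3 Population model for monosynaptic causal inference

### 3.1 Formulation

Two disjoint sets of $n$ neurons are recorded on $(0,D+\delta]$, where $D$ is a multiple of $\delta$. References are indexed by $i$ and targets by $j$. All other neurons, and $U$, are hidden. The observed synchrony is the mass of the CCG at lags in $(0,\delta]$:
$$N_{ij}=\sum_{s\in R_i,\ s\le D}\big|T_j\cap(s,s+\delta]\big|.$$
The background synchrony counts the times at which the target would have fired, with the same noise and the same remaining history, had the reference spike been absent:
$$B_{ij}=\sum_{s\in R_i,\ s\le D}\#\big\{(t,z)\in\Pi_j:\ s<t\le s+\delta,\ z\le\lambda_j\big(t;X-(i,s)\big)\big\}.$$

**Definition 1. Monosynaptic effect:** $\theta_{ij}=N_{ij}-B_{ij}$.

Thus $\theta_{ij}$ is the number of target spikes for which a reference spike was a necessary direct cause (compare [21]), minus the number that reference spikes directly prevented. All other spikes are held fixed, so paths through other neurons belong to $B_{ij}$.

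Suppose that $\lambda_j$ depends only on $U$ and on the spikes of $i$ in the preceding time $\delta$, and that the windows do not overlap. Then $\theta_{ij}$ is exactly the parameter $\theta_{syn}$ of [1].

### 3.2 Assumptions

**Assumption 1. Intrinsic noise:** Every recorded neuron satisfies $\lambda_k(t;x)\le1/\delta$ for all arguments, and $\int_0^{D+\delta}\lambda_k(t)^2dt\le\Lambda^2D$ almost surely, where $\rho=\Lambda\delta\le1$. The spikes of each reference are more than $\delta$ apart.

**Assumption 2. Finite impact:** Let $i$ be a reference with $\lambda_i(s;x)>0$. For every $k\in\mathcal V$ and $t\in(s,s+\delta]$, the intensity $\lambda_k(t;x+(i,s))$ vanishes whenever $\lambda_k(t;x)$ does. Moreover, with $0/0=0$,
$$\sum_{k\in\mathcal V}\int_s^{s+\delta}\frac{\big(\lambda_k(t;x+(i,s))-\lambda_k(t;x)\big)^2}{\lambda_k(t;x)}\,dt\le\kappa .$$

**Assumption 3. Random contacts:** Each reference–target pair belongs to an unobserved set $\Omega$ independently with probability $p$, where $0<p\le p_0<1/2$. If $(i,j)\notin\Omega$, then $\lambda_j(t;x)$ does not depend on the spikes of $i$.

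We refer to these as $\mathcal A.1$–$\mathcal A.3$. Throughout, $\kappa\ge1$ and $p_0$ are fixed, and $c,C$ denote positive constants that depend only on them.

$\mathcal A.1$ (intrinsic noise) limits the size of fluctuations in intensity, but not their speed. With $\delta=2$ ms and $\Lambda=10$ Hz, it allows brief excursions to 500 Hz and gives $\rho=0.02$. It excludes neurons whose spikes are determined by their input. Some such condition is needed, since otherwise $U$ could dictate every spike.

$\mathcal A.2$ (finite impact) concerns only the immediate effect of one spike. It does not require stability or mixing.

**Example 1 (Nonlinear Hawkes networks).** Let each neuron be silent for a time $\delta$ after its own spikes, and otherwise let
$$\lambda_k(t;x)=\psi_k\Big(U_k(t)+\sum_{(l,s)\in x,\ s<t}W_{lk}(t-s)\Big).$$
Suppose $0<\psi_k\le\Lambda$ and $\log\psi_k$ is 1-Lipschitz. Inserting a spike of $i$ changes $\log\lambda_k$ by at most $|W_{ik}|$. The sum in $\mathcal A.2$ is therefore at most
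$$\rho+\Lambda\sum_{k\ne i}\int_0^\delta\big(e^{|W_{ik}(t)|}-1\big)^2dt,$$
whatever the inputs $U_k$. This stays bounded for all-to-all weights of order $|\mathcal V|^{-1/2}$. It also stays bounded when each reference has of order $1/\rho$ synapses with weights of order one.

$\mathcal A.3$ (random contacts) supplies the randomization. A contact is only an opportunity for a synapse. Which contacts are used, their signs and strengths, all other connections, and the law of $U$ may be chosen after $\Omega$ is drawn, as they might be by plasticity. Independent synapses with unequal probabilities at most $p$ are also covered, since they can be enlarged to such a set $\Omega$.

Call a network *compatible* with $\Omega$ if it satisfies $\mathcal A.1$, $\mathcal A.2$ and the last sentence of $\mathcal A.3$.

**Definition 2. Errors per neuron:** For an estimator $\hat\theta$ and a tolerance $w>0$,
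$$\mathrm{Err}_w(\hat\theta)=\mathbb E_\Omega\ \sup\ \frac1n\,\mathbb E\,\#\big\{(i,j):|\hat\theta_{ij}-\theta_{ij}|>w\mu\big\},$$
where the supremum is over networks compatible with $\Omega$.

### 3.3 The structure of background synchrony

Put $g=12e^{\kappa/2}$.

**Theorem 1.** *Under $\mathcal A.1$ (intrinsic noise) and $\mathcal A.2$ (finite impact), with $\mu\ge1$, there are random matrices $G$ and $\Xi$ such that*
$$N=\theta+G+\Xi,\qquad \gamma_2(G)\le g\mu\quad\text{almost surely},$$
*and, for every pair and every $0<y\le1$,*
$$\mathbb E|\Xi_{ij}|\le C\sqrt\mu,\qquad \mathbb P\big(|\Xi_{ij}|>y\mu\big)\le Ce^{-cy^2\mu}.$$

**Proof Idea:** Averaging over the spikes of $i$ is the same as averaging over time with weight $\lambda_i(s)L_i(s)$. Here $L_i(s)$ is the likelihood ratio for the next $\delta$ units of network activity, with and without a spike at $s$. The first factor accounts for the causes of the spike and the second for its consequences. Neither depends on $j$, and the quantity being averaged does not depend on $i$ (see Appendix 5.1).

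Neither $n$ nor the number of hidden neurons enters these bounds.

### 3.4 Point estimation and the minimax rate

The estimator looks for a background whose residual could be supported on a random graph. Suppose $w\le1$ and $Kw^2\ge1$, and put
$$\eta=w\mu/5,\qquad r=\lceil800g^2w^{-2}\log(nw^2)\rceil.$$
Let $\mathcal M$ be the set of matrices $\frac{4g\mu}r\sum_{l=1}^r\alpha_l\beta_l^\top$ with $\alpha_l,\beta_l\in\{-1,1\}^n$. Let $\mathcal S$ consist of the sets $\{(i,j):|A_{ij}|>3\eta\}$ for $A\in\mathcal M$. These approximate the patterns that confounding can produce.

For a set $F$ of pairs, define
$$\sigma(F)=\max_{S\in\mathcal S}\big\{a_1|F\cap S|-a_0|S|\big\},\qquad a_1=\log\frac{1-p}p,\quad a_0=\log\big(2(1-p)\big).$$
The expression in braces is the log-likelihood ratio for $F$ to have density $1/2$, rather than $p$, on $S$. A candidate background $A$ leaves unexplained the set $F(A)=\{(i,j):|N_{ij}-A_{ij}|>\eta\}$. Choose
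$$\hat G\in\operatorname*{arg\,min}_{\gamma_2(A)\le g\mu}\sigma\big(F(A)\big),\qquad\hat\theta=N-\hat G.\tag{1}$$
The minimum exists because the objective takes finitely many values.

**Theorem 2.** *Assume $\mathcal A.1$ (intrinsic noise), $\mathcal A.2$ (finite impact) and $\mathcal A.3$ (random contacts). There are an absolute constant $w_0>0$ and a constant $C_0=C_0(\kappa)$ with the following property. Let $0<w\le w_0$, and let the recording be long enough that*
$$\mu\ge C_0\,w^{-2}\log(2+nw^2).\tag{2}$$
*Put $\ell=\max\{1,\log(nw^2)/\log(1/p)\}$. Then*
$$c\,\Phi\le\inf_{\hat\theta}\mathrm{Err}_w(\hat\theta)\le C\,\Phi,\qquad \Phi=\min\Big\{K,\ \frac{\ell}{w^2},\ \frac1{\rho w^2}\Big\}.$$
*The upper bound holds for every $w\le1$ satisfying (2). When $Kw^2\ge1$, the estimator (1) has $\mathrm{Err}_w\le C\ell/w^2$. The lower bound holds even for estimators that are given $\Omega$ as well as the recorded spike trains.*

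**Proof Idea:** By (G), the set on which two admissible backgrounds differ is close to a member of $\mathcal S$. At least one of the two leaves about half of that set unexplained. Random contacts cannot fill half of a large member of $\mathcal S$, so the set must be small.

For the lower bound, a target happens to contact every member of many groups of references of size proportional to $\ell$. Synapses from such a group can be exchanged for one hidden input without changing the law of the data. Each target can accommodate of order $w^{-2}$ such inputs (see Appendices 5.2 and 5.3).

The first and third terms of $\Phi$ are attained by reporting no synapses. A neuron has about $K$ contacts, and finite impact allows only of order $1/(\rho w^2)$ of them to have effects above $w\mu$. The middle term measures what can be learned from data. It is the smallest term when $\ell\le Kw^2$ and $\ell\le1/\rho$.

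For fixed $p$ and $w$, the middle term is of order $\log n$. For $p=n^{-a}$ with $0<a<1$, it stays bounded as $n$ grows. In both cases (2) asks only for $\mu$ of order $\log n$, and no longer recording improves the order of the error. The estimator (1) uses just one number from each CCG.

**Corollary 1.** *Assume $\mathcal A.1$–$\mathcal A.3$, (2), and $K^{-1/2}\le w\le1$, and use the estimator (1). The intervals $\hat\theta_{ij}\pm w\mu$ have coverage at least $1-C\ell/(nw^2)$, averaged over pairs. If a synapse is declared whenever $|\hat\theta_{ij}|>w\mu$, then the expected number of false declarations, plus missed pairs with $|\theta_{ij}|>2w\mu$, is at most $Cn\ell/w^2$.*

**Proof.** Each of these failures implies $|\hat\theta_{ij}-\theta_{ij}|>w\mu$. ∎

### 3.5 A convex estimator with no background parameter

The estimator (1) uses $\Lambda$ and $\kappa$, and we do not know whether its rate can be attained in polynomial time. For mean absolute error, both drawbacks can be removed. Write $\|A\|_1=\sum_{ij}|A_{ij}|$ and set
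$$\tilde G\in\operatorname*{arg\,min}_A\Big\{\|N-A\|_1+20n\sqrt K\,\gamma_2(A)\Big\},\qquad\tilde\theta=N-\tilde G.\tag{3}$$
This semidefinite program is a max-norm form of robust principal component analysis [14, 22]. Its only inputs are $N$ and $p$.

**Theorem 3.** *Assume $\mathcal A.1$–$\mathcal A.3$, $K\ge4$ and $\mu\ge1$. With probability at least $1-e^{-n}$, the set $\Omega$ is such that every compatible network satisfies*
$$\frac{\mathbb E\|\tilde\theta-\theta\|_1}{n^2\mu}\le C\Big(\sqrt{\frac pn}+\frac1{\sqrt\mu}\Big).$$
*Conversely, if $n\ge C$ and $\mu\ge Cn$, then no estimator satisfies this statement with right-hand side $c\sqrt{p/n}$.*

**Proof Idea:** A wrong background increases the absolute residual off $\Omega$, and can decrease it only on $\Omega$. A contraction inequality shows that $\Omega$ holds about a fraction $p<1/2$ of the absolute mass of every admissible perturbation (see Appendix 5.4).

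In particular, (3) has the optimal order when $n\ge C$ and $\mu\ge Cn/p$.

## 4 Both the population and the random contacts are needed

Call an estimator *pairwise* if $\hat\theta_{ij}$ depends on the data only through $R_i$ and $T_j$. This includes jitter methods with any choice of $\Delta$ made from the pair, and every method that fits a single CCG.

**Proposition 1.** *Let $w\le w_0$ and $w\mu\ge2$, and consider networks satisfying $\mathcal A.1$ and $\mathcal A.2$.*

*(a) Under $\mathcal A.3$, every pairwise estimator has $\mathrm{Err}_w\ge c\min\{K,1/\rho\}$.*

*(b) If the contacts instead have density $p=1/2$, and $n\rho\le1$, then every estimator has $\mathrm{Err}_w\ge n/4$.*

*(c) If $\Omega$ instead consists of $n/K$ complete $K\times K$ blocks on disjoint sets of neurons, and $K\rho\le1$, then every estimator has $\mathrm{Err}_w\ge K/4$.*

**Proof Idea:** In each case we construct two networks with different synaptic effects in which the available data have exactly the same law. For (a), a single fast input shared by all neurons is enough (see Appendix 5.5).

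At fixed $w$, part (a) says that pairwise methods do no better in the worst case, up to constants, than reporting no synapses. For fixed $p$ and $\rho\le1/n$, they make order $n$ errors per neuron, while under (2) the estimator (1) makes order $\log n$.

## 5 Appendix

### 5.1 Proof of Theorem 1

Let $I_h=(h\delta,(h+1)\delta]$ for $0\le h<D/\delta$, and write $\mathbb E_h=\mathbb E[\,\cdot\mid\mathcal F_{h\delta}]$. Note that $D/\delta=\mu/\rho^2$.

When $\lambda_i(s)>0$, put $\phi_k(t)=\lambda_k(t;X+(i,s))/\lambda_k(t)$, with $\phi_k(t)=1$ if the denominator vanishes, and define
$$L_i(s)=\prod_{(k,t)\in X,\ s<t\le s+\delta}\phi_k(t)\ \exp\Big(-\sum_k\int_s^{s+\delta}(\phi_k-1)\lambda_k\,dt\Big).$$
Otherwise put $L_i(s)=1$. The product $\lambda_iL_i$ is a finite-horizon form of the Papangelou intensity, and the next identity is a form of the Georgii–Nguyen–Zessin formula [23].

**Lemma 1.** *Let $f(s,x)\ge0$ be measurable and depend only on $s$, on $U$, and on the spikes of $x$ up to time $s+\delta$. Then*
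$$\mathbb E_h\sum_{s\in R_i\cap I_h}f\big(s,X-(i,s)\big)=\mathbb E_h\int_{I_h}\lambda_i(s)L_i(s)f(s,X)\,ds.$$
*Moreover, $\mathbb E[L_i(s)^2\mid\mathcal F_s]\le e^\kappa$.*

**Proof.** The Mecke formula [24] states that a unit-rate Poisson process satisfies $\mathbb E\sum_{y\in\Pi}\varphi(y,\Pi)=\int\mathbb E\,\varphi(y,\Pi\cup\{y\})\,dy$ for $\varphi\ge0$. Apply it to the part of $\Pi_i$ after time $h\delta$. An added point $(s,z)$ does not change $\lambda_i(s)$, and it produces a spike exactly when $z\le\lambda_i(s)$. The left side therefore equals
$$\int_{I_h}\mathbb E_h\big[\lambda_i(s)\,f\big(s,X^s-(i,s)\big)\big]ds,$$
where $X^s$ is the configuration obtained by forcing $i$ to fire at $s$.

The configuration $X^s-(i,s)$ agrees with $X$ up to time $s$, and afterwards has intensities $\lambda_k(t;\,\cdot+(i,s))$. On a finite interval, a point process with bounded intensities has likelihood $\prod\lambda\cdot\exp(-\sum_k\int\lambda_k)$, the product running over its spikes [23]. Work conditionally on $\mathcal F_s$, on the event $\lambda_i(s)>0$. By the first condition of $\mathcal A.2$, the law of $X^s-(i,s)$ on $(s,s+\delta]$ is absolutely continuous with respect to that of $X$. The ratio of the likelihoods is $L_i(s)$. This proves the identity.

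For the moment bound, the identity $2(\phi-1)=(\phi^2-1)-(\phi-1)^2$ gives
$$L_i(s)^2=\Big[\prod\phi_k(t)^2\,\exp\Big(-\sum_k\int(\phi_k^2-1)\lambda_k\Big)\Big]\exp\Big(\sum_k\int(\phi_k-1)^2\lambda_k\Big).$$
The last factor is at most $e^\kappa$ by $\mathcal A.2$. The bracket is the terminal value of a nonnegative local martingale started at one, so its conditional mean is at most one. ∎

Let $Y$ be either $N_{ij}$ or $B_{ij}$. Let $Y_h$ be the contribution of the reference spikes in $I_h$, and write $\bar Y=\sum_h\mathbb E_hY_h$.

**Lemma 2.** *We have $\mathbb E(Y-\bar Y)^2\le C\,\mathbb E\bar Y$. For $0<x\le y$,*
$$\mathbb P\big(|Y-\bar Y|>x,\ \bar Y\le y\big)\le4e^{-cx^2/y}.$$

**Proof.** By $\mathcal A.1$, the block $I_h$ contains at most one spike $s$ of $i$. So $Y_h$ counts the points of $\Pi_j$ under a predictable curve of height at most $1/\delta$, supported on $(s,s+\delta]$. By the strong Markov property at the first such point, the number of further points is dominated by a Poisson variable $P$ of mean one. Hence
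$$\mathbb E_h\big[Y_h^2e^{Y_h}\big]\le C_1\mathbb E_hY_h,\qquad C_1=\mathbb E\big[(1+P)^2e^{1+P}\big].$$
Taylor's formula then gives $\mathbb E_he^{aY_h}\le\exp\big((a+C_1a^2)\mathbb E_hY_h\big)$ for $|a|\le1$.

Since $Y_h$ is $\mathcal F_{(h+2)\delta}$-measurable, the terms $Y_h-\mathbb E_hY_h$ are martingale differences along the even $h$, and also along the odd $h$. Orthogonality gives the second-moment bound. Along either parity,
$$\exp\sum_h\big[a(Y_h-\mathbb E_hY_h)-C_1a^2\,\mathbb E_hY_h\big]$$
has mean at most one. Take $a=\pm x/(4C_1y)$ and apply Markov's inequality. On $\{\bar Y\le y\}$, each of the four one-sided deviations of size $x/2$ has probability at most $e^{-x^2/(16C_1y)}$. ∎

**Proof of Theorem 1.** Replace $\Pi_j$ by its compensator in the definition of $B_{ij}$, and apply Lemma 1 with $f(s,x)=\int_s^{s+\delta}\lambda_j(t;x)\,dt$. This gives
$$\bar B_{ij}=\sum_h\mathbb E_h\int_{I_h}u_i(s)v_j(s)\,ds,\tag{4}$$
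where
$$u_i(s)=\sqrt\delta\,\lambda_i(s)L_i(s),\qquad v_j(s)=\frac1{\sqrt\delta}\int_s^{s+\delta}\lambda_j(t)\,dt.$$
The bilinear form in (4) is almost surely positive semidefinite on the span of these $2n$ processes. Thus $\bar B_{ij}=\langle u_i,v_j\rangle$ in a random Euclidean space.

To bound the lengths, put
$$q_{k,h}=\delta\int_{h\delta}^{(h+2)\delta}\lambda_k(t)^2dt,\qquad Q_k=\sum_h\mathbb E_hq_{k,h}.$$
Lemma 1 gives $\|u_i\|^2\le e^\kappa Q_i$. The Cauchy–Schwarz inequality gives $\|v_j\|^2\le Q_j$.

By $\mathcal A.1$, $0\le q_{k,h}\le2$, and the sum of the $q_{k,h}$ over either parity is at most $\mu$. Since $e^{-q}\le1-q/3$ on $[0,2]$, we have $\mathbb E_h\exp(\mathbb E_hq_{k,h}/3-q_{k,h})\le1$. Iterating along one parity shows that the corresponding part $Q_k'$ of $Q_k$ satisfies $\mathbb Ee^{Q_k'/3}\le e^\mu$. By Cauchy–Schwarz, $\mathbb Ee^{Q_k/6}\le e^\mu$. Consequently,
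$$\mathbb P(Q_k>12\mu)\le e^{-\mu},\qquad \mathbb EQ_k^2\le C\mu^2,\qquad\mathbb E\bar B_{ij}^2\le C\mu^2.\tag{5}$$

Call a recorded neuron *regular* if $Q_k\le12\mu$. Let $G_{ij}=\bar B_{ij}$ if both $i$ and $j$ are regular, and $G_{ij}=0$ otherwise. This replaces the vectors of the irregular neurons by zero, so $\gamma_2(G)\le g\mu$. Put $\Xi=B-G$.

When both neurons are regular, $\bar B_{ij}\le g\mu$. Lemma 2 and (5) therefore give
$$\mathbb P(|\Xi_{ij}|>y\mu)\le2e^{-\mu}+4e^{-cy^2\mu}.$$
They also give
$$\mathbb E|\Xi_{ij}|\le\mathbb E|B_{ij}-\bar B_{ij}|+\big(2e^{-\mu}\,\mathbb E\bar B_{ij}^2\big)^{1/2}\le C\sqrt\mu.\qquad∎$$

### 5.2 Proof of the upper bound in Theorem 2

Let $w\le1$. Choose $C_0\ge3$ large enough that (2) makes each term $e^{-cw^2\mu}$ or $e^{-\mu}$ below at most $1/(nw^2)$.

**The bound $K$.** Since $\theta$ vanishes off $\Omega$, the zero estimator has $\mathrm{Err}_w\le\mathbb E|\Omega|/n=K$.

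**The bound $C/(\rho w^2)$.** We again use the zero estimator. Write $\lambda_j^-(t)=\lambda_j(t;X-(i,s))$ and $\bar\theta=\bar N-\bar B$, so that
$$\bar\theta_{ij}=\sum_h\mathbb E_h\sum_{s\in R_i\cap I_h}\int_s^{s+\delta}(\lambda_j-\lambda_j^-)\,dt.$$
Let $\kappa_{ij}$ be the same expression with integrand $(\lambda_j-\lambda_j^-)^2/\lambda_j^-$. Cauchy–Schwarz gives $\bar\theta_{ij}^2\le\bar B_{ij}\kappa_{ij}$. Applying $\mathcal A.2$ to $X-(i,s)$ gives
$$\sum_j\kappa_{ij}\le\kappa\sum_h\mathbb E_h\int_{I_h}\lambda_i\,ds\le\kappa\sqrt{Q_iD/\delta}.$$
For regular $i$ this is at most $4\kappa\mu/\rho$. The sum of $\bar\theta_{ij}^2$ over regular $j$ is then at most $4g\kappa\mu^2/\rho$. Hence at most $16g\kappa/(\rho w^2)$ regular targets have $|\bar\theta_{ij}|>w\mu/2$.

Consider any other pair with $|\theta_{ij}|>w\mu$. Either one of its neurons is irregular, or $\bar N_{ij},\bar B_{ij}\le(g+1)\mu$ and one of $|N_{ij}-\bar N_{ij}|$ and $|B_{ij}-\bar B_{ij}|$ exceeds $w\mu/4$. By (5) and Lemma 2, this has probability at most $C/(nw^2)$ for each pair. Such pairs add at most $C/w^2\le C/(\rho w^2)$ errors per neuron.

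**The bound $C\ell/w^2$.** If $Kw^2<1$, this follows from the bound $K$. Assume therefore that $nw^2\ge1/p$, and use the estimator (1).

*Step 1: the contacts have a small score.* For every fixed set $S$,
$$\mathbb E\exp\big(a_1|\Omega\cap S|-a_0|S|\big)=\Big(\frac{1-p+pe^{a_1}}{2(1-p)}\Big)^{|S|}=1.$$
Since $|\mathcal S|\le4^{nr}$, Jensen's inequality gives
$$\mathbb E\,\sigma(\Omega)\le nr\log4\le Cnw^{-2}\log(nw^2).\tag{6}$$
Let $E_1=\{(i,j):|\Xi_{ij}|>\eta\}$. By Theorem 1, $\mathbb E|E_1|\le Cn/w^2$ in every compatible network. Since $F(G)\subseteq\Omega\cup E_1$ and $G$ is feasible in (1),
$$\sigma(F(\hat G))\le\sigma(F(G))\le\sigma(\Omega)+a_1|E_1|.\tag{7}$$

*Step 2: approximation of the error.* Fix the realization and let $H=\hat G-G$. Then $\gamma_2(H)\le2g\mu$. By (G), $H$ is the mean of $4g\mu\,\alpha\beta^\top$ under some law on pairs of sign vectors. Average $r$ independent samples. By Hoeffding's inequality, each entry of the average differs from that of $H$ by more than $\eta$ with probability at most
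$$2\exp\Big(-\frac{rw^2}{800g^2}\Big)\le\frac2{nw^2}.$$
So some $A\in\mathcal M$ satisfies $|A_{ij}-H_{ij}|\le\eta$ outside a set $E_2$ of at most $2n/w^2$ pairs. Let $S=\{(i,j):|A_{ij}|>3\eta\}\in\mathcal S$.

*Step 3: the set $S$ is small.* On $S\setminus E_2$ we have $|\hat G_{ij}-G_{ij}|>2\eta$, so every such pair lies in $F(G)\cup F(\hat G)$. By (7),
$$a_1\big(|S|-|E_2|\big)\le a_1|F(G)\cap S|+a_1|F(\hat G)\cap S|\le2\sigma(\Omega)+2a_1|E_1|+2a_0|S|.$$
Put $J=a_1-2a_0=\log\frac1{4p(1-p)}$, so that $0<J\le a_1$. Rearranging gives
$$|S|+|E_1|+|E_2|\le\frac{2\sigma(\Omega)+3a_1|E_1|+2a_1|E_2|}{J}.\tag{8}$$

Outside $S\cup E_1\cup E_2$, we have $|\hat\theta_{ij}-\theta_{ij}|=|\Xi_{ij}-H_{ij}|\le5\eta=w\mu$. Thus (8) bounds the number of errors. The term $\sigma(\Omega)$ does not depend on the network, and $a_1\le\log(1/p)\le\log(nw^2)$. By (6),
$$\mathrm{Err}_w(\hat\theta)\le\frac{C\log(nw^2)}{w^2J}.$$
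Finally, $J\ge c\log(1/p)$ for $p\le p_0$. ∎

### 5.3 Proof of the lower bound in Theorem 2

Take $w_0=2^{-14}$. Of condition (2), we use only the consequence $w\mu\ge2$.

**Common design.** Divide $(0,D]$ into complete cycles of length $2\delta$. There are at least $D/(3\delta)=\mu/(3\rho^2)$ of them. In each cycle, call the first interval of length $\delta/2$ *phase one* and the next such interval *phase two*.

An *enabled* reference has intensity $\Lambda$ in phase one until it fires. Targets have intensities in $[\Lambda/2,\Lambda]$ in phase two. All intensities vanish otherwise. The input $U$ consists of random bits drawn afresh in each cycle, and no intensity depends on earlier cycles.

Such networks satisfy $\mathcal A.1$. The window of a reference spike contains phase two of its own cycle and meets no other phase two.

**Lemma 3.** *Suppose that the data used by $\hat\theta_{ij}$ have the same law in two networks, and that $\theta_{ij}=0$ in the first. In the second, suppose that $\theta_{ij}$ is a sum over cycles of independent integers of one sign, each nonzero with probability at least $12w\rho^2$. Then the two probabilities of $|\hat\theta_{ij}-\theta_{ij}|>w\mu$ sum to at least $1/2$.*

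**Proof.** The number of nonzero terms has mean $\nu\ge4w\mu\ge8$ and variance at most $\nu$. By Chebyshev's inequality, $\mathbb P_2(|\theta_{ij}|\le2w\mu)\le4/\nu\le1/2$. The sum of the error probabilities is therefore at least
$$\mathbb P_1(|\hat\theta_{ij}|>w\mu)+\mathbb P_2(|\hat\theta_{ij}|\le w\mu)-\tfrac12=\tfrac12.\qquad∎$$

Let $b\le n$ and $m$ be positive integers. Form $n'=\lfloor n/b\rfloor$ disjoint groups of $b$ references, leaving the rest silent. A *link* joins a group to a target that is in contact with every member of the group. It *covers* those $b$ pairs. A set of links is *balanced* if it has at most $m$ links at each target and at most $2bm$ at each group.

**Lemma 4.** *Let $b\rho\le1$ and $w\sqrt m\le w_0$, and fix $\Omega$ and a balanced set of links. For every estimator, there is a compatible network in which the expected number of errors is at least a quarter of the number of covered pairs.*

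**Proof.** In each cycle, give each group an independent fair bit $Z$, and enable its members exactly when $Z=1$. If some member fires, then $Z=1$. Given that none fires, $Z=1$ with probability
$$\pi_b=\frac{e^{-b\rho/2}}{1+e^{-b\rho/2}}\in\Big[\frac13,\frac12\Big].$$
Give each group a further independent bit $V$ with mean $\pi_b$. Let $Z'=1$ if $V=1$ or some member fires, and $Z'=0$ otherwise. Then $Z'$ has the same joint law with the group's spikes as $Z$ does.

Each target reads $m$ bits: one from each linked group, and private fair bits for the remainder. If their sum is $\Sigma$, its intensity in phase two is
$$\Lambda\Big(\frac34+\frac18\,\mathrm{clip}\Big(\frac{\Sigma-m/2}{\sqrt m}\Big)\Big),$$
where clip truncates to $[-2,2]$. In the first network the targets read the bits $Z$, so $\theta=0$. In the second they read the bits $Z'$, so the synapses lie on the covered pairs. The $2n$ spike trains have exactly the same joint law in the two networks.

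We check $\mathcal A.2$. An inserted spike never makes a zero intensity positive. It silences its own neuron, which contributes at most $\rho/2$. In the second network it also changes at most $2bm$ target intensities, each by at most $\Lambda/(8\sqrt m)$. These contribute at most
$$2bm\cdot\frac{\Lambda^2/(64m)}{\Lambda/2}\cdot\frac\delta2=\frac{b\rho}{32}.$$
The total is at most $1\le\kappa$.

In the second network, the cycles contribute independent nonnegative integers to $\theta_{ij}$. For a covered pair, a cycle contributes at least one if the following independent events all occur.

- The group has $Z=1$ and $V=0$, and $i$ is its only member to fire. This has probability at least $\frac12\cdot\frac12\cdot\frac\rho4\cdot\frac12$.
- The other $m-1$ bits read by $j$ have a sum within $\sqrt m$ of its mean. This has probability at least $3/4$. It ensures that no clipping occurs, with or without the spike of $i$.
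- In phase two, $\Pi_j$ has a point between the two resulting intensities. Given the bits, this strip has area $\rho/(16\sqrt m)$, so the probability is at least $\rho/(32\sqrt m)$.

The product is $3\rho^2/(2^{12}\sqrt m)\ge12w\rho^2$. Apply Lemma 3 to each covered pair, sum, and take the worse of the two networks. ∎

**Lemma 5.** *Under $\mathcal A.3$, a balanced set of links can be chosen so that the expected number of covered pairs is at least $\frac n8\min\{np^b,bm\}$.*

**Proof.** The possible links are available independently with probability $p^b$. Thin them at random to probability $q=\min\{p^b,m/(4n')\}$. Then delete all links at any target or group that exceeds its limit.

Given a retained link, the mean number of other links is at most $m/4$ at its target. Since $n'\ge n/(2b)$, it is at most $bm/2$ at its group. By Markov's inequality, the link survives with probability at least $1/2$. The expected number of covered pairs is thus at least $bn'nq/2\ge\frac n8\min\{np^b,bm\}$. ∎

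**Conclusion.** Take
$$m=\lfloor(w_0/w)^2\rfloor,\qquad b=\min\big\{\lfloor(\ell+1)/2\rfloor,\ \lfloor1/\rho\rfloor\big\}.$$
Then $m\ge c/w^2$ and $b\ge\frac13\min\{\ell,1/\rho\}$.

If $Kw^2<1$, then $\ell=b=1$, and $\min\{np^b,bm\}\ge cK$. If $Kw^2\ge1$, then $nw^2=p^{-\ell}$ and $\ell-b\ge b-1$, so
$$np^b=w^{-2}p^{-(\ell-b)}\ge w^{-2}\,2^{b-1}\ge b/w^2.$$
In particular $b\le n$, and $\min\{np^b,bm\}\ge cb/w^2$. In both cases Lemmas 4 and 5 give $\mathrm{Err}_w\ge c\Phi$. The two networks in Lemma 4 share the same $\Omega$, so the bound also applies to estimators that know it. ∎

### 5.4 Proof of Theorem 3

Let $\omega_{ij}$ be the indicator of $(i,j)\in\Omega$, and put
$$\Psi=\sup_{\gamma_2(A)\le1}\sum_{ij}(\omega_{ij}-p)|A_{ij}|.$$
Let $\epsilon_{ij}$ be independent fair signs. The contraction inequality [25, proof of Theorem 4.12] states that, for a bounded set of vectors $y$ and a convex increasing function $\varphi$,
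$$\mathbb E\,\varphi\Big(\sup_y\sum_l\epsilon_l|y_l|\Big)\le\mathbb E\,\varphi\Big(\sup_y\sum_l\epsilon_ly_l\Big).$$
Symmetrization, this inequality and (G) give, for $a>0$,
$$\begin{aligned}\mathbb Ee^{a\Psi}&\le\mathbb E\exp\Big(2a\sup_{\gamma_2(A)\le1}\sum\epsilon_{ij}\omega_{ij}A_{ij}\Big)\le\mathbb E\exp\Big(4a\max_{\alpha,\beta}\sum\epsilon_{ij}\omega_{ij}\alpha_i\beta_j\Big)\\&\le4^n\big(1+p(\cosh4a-1)\big)^{n^2}.\end{aligned}$$
Take $a=1/(2\sqrt K)$, so that $4a\le1$. Since $\cosh y-1\le0.55y^2$ on $[0,1]$, the right side is at most $e^{4n}$. Hence $\Psi\le10n\sqrt K$ with probability at least $1-e^{-n}$.

Fix such an $\Omega$ and any compatible network. Put $\tau=20n\sqrt K$ and $H=\tilde G-G$. Comparing $\tilde G$ with $G$ in (3) gives
$$\|\theta-H\|_1+\tau\gamma_2(\tilde G)\le\|\theta\|_1+2\|\Xi\|_1+\tau\gamma_2(G).$$
Because $\theta$ vanishes off $\Omega$ and $2\Psi\le\tau$,
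$$\|\theta-H\|_1-\|\theta\|_1\ge\|H\|_1-2\sum_\Omega|H_{ij}|\ge(1-2p)\|H\|_1-\tau\big(\gamma_2(G)+\gamma_2(\tilde G)\big).$$
Together these yield
$$(1-2p)\|H\|_1\le2\|\Xi\|_1+2\tau g\mu.$$
Since $\tilde\theta-\theta=\Xi-H$, the upper bound follows from Theorem 1.

For the converse, take $w=w_0/\sqrt K$. Then $\Phi=K$. Condition (2) holds when $\mu\ge Cn$, because $p\log(2+1/p)$ is bounded. Suppose an estimator satisfies the statement with right-hand side $\varepsilon\sqrt{p/n}$. Markov's inequality gives
$$\mathrm{Err}_w\le\varepsilon K/w_0+ne^{-n}.$$
Theorem 2 gives $\mathrm{Err}_w\ge cK$. For $n\ge C$, it follows that $\varepsilon$ is bounded below by a positive constant. ∎

### 5.5 Proof of Proposition 1

We use the common design of Appendix 5.3. Call a target *low* or *high* in a cycle if its intensity in phase two is $\Lambda/2$ or $\Lambda$, respectively. Switching one target between these levels contributes at most $\rho/4$ to the sum in $\mathcal A.2$. The strip between the levels contains a Poisson point with probability at least $\rho/8$.

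**(a)** Choose links by Lemma 5 with $b=1$ and $m=\lfloor1/\rho\rfloor$. In the first network, a single fair bit per cycle controls every neuron. If it equals one, all references are enabled and all targets are high. Otherwise the references are silent and the targets are low. There are no synapses.

In the second network, each reference is enabled by its own fair bit, and so fires with probability $y=(1-e^{-\rho/2})/2\le\rho/4$. A target with $d\ge1$ links is high if a linked reference fires or a private bit $V_j$ equals one. All other targets are low. Choose
$$\mathbb P(V_j=0)=\frac{1-\pi_1}{(1-y)^{d-1}}.$$
This is a probability, since the numerator is at most $2/3$ and the denominator is at least $3/4$. The impact of a spike is at most $\rho/2+2m\rho/4\le1$.

Consider a covered pair, and condition on the spikes of $i$. In both networks, $j$ is high with probability one if $i$ fires, and with probability $\pi_1$ otherwise. So $(R_i,T_j)$ has the same law in both. In the second network, each cycle contributes to $\theta_{ij}$ with probability at least
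$$y(1-\pi_1)\frac\rho8\ge\frac{\rho^2}{128}\ge12w\rho^2.$$
Lemmas 3 and 5 give the claim.

**(b)** Enable all references by one fair bit $Z$, and let the first reference spike of a cycle silence every reference. Given that none fires, $Z=1$ with probability $\pi_n\le1/2$. In each cycle, the targets share a default level determined by $U$.

The first network is compatible with $\Omega$. Its default is low when $Z=1$. When $Z=0$, the default is randomized so that, given no reference spike, it is low with probability exactly $1/2$. This is possible because $\pi_n\le1/2$. A spike of $i$ makes $j$ high if $(i,j)\in\Omega$.

The second network is compatible with the complement $\Omega^c$. It is obtained by exchanging low with high and $\Omega$ with $\Omega^c$. In both networks, the impact of a spike is at most $n\rho/2+n\rho/4\le1$.

In both networks, after a spike of $i$, target $j$ is high exactly when $(i,j)\in\Omega$. If no reference fires, the targets are all low or all high with equal probability. The recordings therefore have the same law.

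Every pair has zero effect in one network. In the other, its effect has a single sign, and each cycle contributes with probability at least
$$\frac12\cdot\frac{1-e^{-n\rho/2}}n\cdot\frac\rho8\ge\frac{\rho^2}{64}.$$
By Lemma 3, the two expected numbers of errors sum to at least $n^2/2$. Since $\Omega$ and $\Omega^c$ have the same law, $\mathrm{Err}_w\ge n/4$.

**(c)** Apply Lemma 4 with $b=K$ and $m=1$, taking the references of each block as a group and linking it to the targets of that block. These links are balanced and cover all $nK$ contacts. ∎
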